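\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}

\begin{document}

\title{The empirical bridge of a regression with selected regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of fit based on sums of regression residuals when the regressors are selected from the same data by penalized least squares, forward selection or the lasso.
For Gaussian errors with known variance, selection shifts the residual bridge of a true selected model but does not spread it. This holds for every design and sample size.
The shift is computable. Once it is subtracted, the classical critical values of all tests with symmetric convex acceptance sets are valid conditionally on the selection.
Without the correction, a test of level $\alpha$ after selection among $N$ models has false rejection probability at most $(N+1)\alpha/2$, and the factor is sharp as $\alpha\to0$.
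On some designs, AIC applied to pure noise and $m$ regressors produces a bridge of order $\sqrt m$.
For penalized least squares and fixed $m$, we also prove asymptotic validity of the corrected tests for regression on concomitants with non-Gaussian errors and unknown variance, uniformly in the coefficients.
\end{abstract}

\section{Introduction}

Partial sums of residuals have long been used to check a linear model, see Brown, Durbin and Evans \cite{BDE}, MacNeill \cite{Mac}, Bischoff \cite{Bis} and Stute \cite{Stu}.
Kovalevskii \cite{Kov} found the Gaussian limit of the empirical bridge for regression on concomitants and built a chi-square test on it.
Chebunin and Kovalevskii \cite{CK} treated several orderings at once.
In these papers the list of regressors is fixed in advance.

In practice the list is usually selected first, and the test is then applied to the same data.
One expects the test to become conservative, because the model was chosen to fit.
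We find out when this is true, how badly it can fail, and how to repair the test.

Selection is known to invalidate inference on coefficients \cite{LP}, \cite{Berk}.
Exact tests can be obtained by conditioning on the selection event \cite{Lee}, \cite{LT}, \cite{FST}, \cite{FTTT}.
They use a new null distribution for each statistic and each data set.
We use the same conditioning as \cite{FST}, \cite{FTTT}, but we compare the conditional law with the classical one.
Shah and B\"uhlmann \cite{SB} calibrate tests on lasso residuals by a bootstrap.

The closest result is due to de Chaisemartin and D'Haultf\oe uille \cite{dCDH}.
They use the Gaussian correlation inequality to show that inference is conservative after a true specification has passed a symmetric pretest.
Selection events are not symmetric in general. However, for given fitted values they are convex in the residual vector, and this is enough.

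The main tool is Royen's Gaussian correlation inequality \cite{Roy}, \cite{LM}.
We need its version for centered log-concave laws (Lemma 2). This version belongs to Nakamura and Tsuji \cite{NT}; an earlier comparison for convex functions is due to Harg\'e \cite{Har}.
We include a short derivation from Royen's theorem, by a doubling argument of the kind used in \cite{NT}.

A false rejection always means that the selected model is true and is rejected.
Our finite-sample results assume Gaussian errors. The limit theorem assumes a fixed number of regressors.
Backward elimination and cross-validation are not covered.

\section{Main results and corollaries}

Let $(\delta_i,\xi_i,\eta_i)$, $i=1,\ldots,n$, be i.i.d. rows. Here $\delta_i$ is uniform on $[0,1]$, $\xi_i\in{\bf R}^m$, $\xi_{i1}=1$ and $\eta_i=\xi_i\theta+e_i$.
The errors are independent of $\{(\delta_i,\xi_i)\}$, with mean $0$ and variance $\sigma^2\in(0,\infty)$.
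Sorting the rows by $\delta_i$ gives concomitants $X$ and $Y=X\theta+\varepsilon$.

In the finite-sample results we condition on $X$ and use the {\em Gaussian model}
\[
Y=\mu+\sigma g .
\]
Here $g$ is standard normal in ${\bf R}^n$, and $X$ is any fixed $n\times m$ matrix whose first column consists of ones. We allow $m>n$.

A {\em model} is a set $S\subset\{1,\ldots,m\}$ containing $1$.
Let $V_S$ be the span of its columns, $H_S$ the orthogonal projection on $V_S$, and $M_S=I-H_S$.
Let $\gamma_S$ be the standard Gaussian measure on $V_S^\perp$.
The model is {\em true} if $\mu\in V_S$. Its fitted values and residuals are
\[
u=H_SY,\qquad r=M_SY .
\]
The full model $\{1,\ldots,m\}$ is denoted by $F$.

For $y\in{\bf R}^n$ let $\B y$ be the piecewise linear function with nodes
\[
\Big(\frac kn,\ \frac1{\sqrt n}\sum_{i=1}^k(y_i-\overline y)\Big),\qquad k=0,\ldots,n .
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the uniform norm, so $\|\B y\|\le|y|/2$.
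The empirical bridge of \cite{Kov} is $\B r$ divided by the estimate $|r|/\sqrt n$ of $\sigma$.

A {\em classical test} of level $\alpha$ rejects $S$ when $r/\sigma\notin A$. Here $A=-A\subset V_S^\perp$ is closed and convex, and $\gamma_S(A)\ge1-\alpha$.
Any seminorm of $\B r$ gives such a test, for example the Kolmogorov, omega-square and chi-square statistics.
So does a maximum over several orderings.
The set $A$ may depend measurably on $u$, so ordering by fitted values is also allowed.

A {\em selection rule} is a measurable map $\hS$ from ${\bf R}^n$ to a family of $N$ candidate models. We write $\hS$ for $\hS(Y)$.
The rule is {\em convex} if all the sets
\[
C_S(u)=\{r\in V_S^\perp:\ \hS(u+r)=S\},\qquad u\in V_S,
\]
are convex. Ties are always broken by a fixed order.

\medskip
{\bf Lemma 1} {\em The following rules are convex for every design.

(a) Penalized least squares: minimize $|M_SY|^2+\sigma^2\pi_S$ over any family, with any real penalties $\pi_S$. This includes AIC, $\pi_S=2\,\#S$, and BIC, $\pi_S=\#S\log n$.

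(b) Forward selection, stopped after a fixed number of steps or when the best reduction of the residual sum of squares is below a fixed threshold.

(c) The support of the lasso with a fixed penalty and an unpenalized intercept, if the solution is unique for every response.}

\medskip
Let $\nu_{S,u}$ be the law of $\sigma M_Sg$ conditioned to lie in $C_S(u)$.
Define the {\em shift} $b_S(u)$ as the mean of $\nu_{S,u}$, or as zero if $C_S(u)$ is a null set.
Neither depends on $\mu$.
To sample from $\nu_{S,u}$, add simulated residuals to $u$ and keep them if the rule selects $S$ again.

\medskip
{\bf Theorem 1} {\em In the Gaussian model, let the rule be convex and let $S$ be true.
Let $A=-A\subset V_S^\perp$ be closed and convex. The following inequalities hold a.s. on the conditioning events.

1) After subtraction of the shift,
\[
\PP\Big(\frac{r-b_S(u)}{\sigma}\in A\ \Big|\ \hS=S,\ u\Big)\ge\gamma_S(A).
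\]

2) Let $J\ge1$, and let $r_1,\ldots,r_J$ be drawn independently from $\nu_{S,u}$. The same inequality holds with $r-b_S(u)$ replaced by
\[
\Big(1+\frac1J\Big)^{-1/2}\Big(r-\frac{r_1+\ldots+r_J}{J}\Big).
\]

3) No correction is needed if the reflected data $u-r$ select the same model:}
\[
\PP\big(r/\sigma\in A\ \big|\ \hS(u+r)=\hS(u-r)=S,\ u\big)\ge\gamma_S(A).
\]

Thus one shift serves all classical tests and all levels.
In part 2 the number of draws need not grow as $\alpha\to0$, while a Monte Carlo rank test needs at least $1/\alpha-1$ of them.

The correction is small compared with $\sqrt n$ when the penalties are $o(n)$ and $F$ is a candidate in rule (a).
Indeed, $C_S(u)$ is invariant under translations by $V_F^\perp$, so $b_S(u)\in V_F$. Also $|H_Fr|^2\le\sigma^2(\pi_F-\pi_S)$ on $C_S(u)$. Hence
\[
\|\B b_S(u)\|/\sigma\le\tfrac12\sqrt{\pi_F-\pi_S}.
\]

The chi-square test has a finite-sample version with unknown variance.
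Let $D$ be the span of the vectors that represent the functionals $y\mapsto\B y(i/(d+1))$, $i=1,\ldots,d$.
Let $\Pi_S$ be the projection on $M_SD$.
If ${\bf q}$ is the row of these values of $\B r$, and its covariance matrix $Q$ under $\gamma_S$ is nonsingular, then $|\Pi_Sr|^2={\bf q}Q^{-1}{\bf q}^T$.

\medskip
{\bf Corollary 1} {\em In the Gaussian model, let $n\ge m+d+3$, and let $\hS$ minimize $n\log|M_SY|^2+\pi_S$.
Let $\widetilde b$ be the mean of the uniform law on $\{r'\in C_S(u):|r'|=|r|\}$.
Then for every true $S$ with $\PP(\hS=S)>0$ and every $x>0$,}
\[
\PP\Big((n-m-d-2)\,\frac{|\Pi_S(r-\widetilde b)|^2}{|r|^2}>x\ \Big|\ \hS=S\Big)\le\PP(\chi^2_d>x).
\]

We now return to concomitants with general errors, and fix $m$ and the family of models.
Let $G=\EE\,\xi_1^T\xi_1$, $L(t)=\EE(\xi_1;\,\delta_1\le t)$ and $L^0(t)=L(t)-tL(1)$.
A subscript $S$ means restriction to the coordinates in $S$.
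Let $Z_S^0$ be the limit found in \cite{Kov} for the fixed model $S$. It is centered Gaussian with covariance
\[
\min(s,t)-st-L_S^0(s)G_S^{-1}(L_S^0(t))^T .
\]

Let $\widehat\sigma^2=|M_FY|^2/n$, and let $\hS$ minimize $|M_SY|^2+\widehat\sigma^2\pi_{n,S}$ with nonrandom penalties. We assume that
\begin{equation}\label{pen}
(\widehat\sigma^2-\sigma^2)\max_S|\pi_{n,S}|\to0\quad\mbox{in probability.}
\end{equation}
This always holds for AIC. It holds for BIC if $\EE|e_1|^p<\infty$ for some $p>2$, by the Marcinkiewicz--Zygmund law.
Let $\widehat b$ be the shift for rule (a), computed with the observed value of $\widehat\sigma$ in place of $\sigma$. The {\em corrected empirical bridge} is
\[
Z_n^*=\B(r-\widehat b)/\widehat\sigma .
\]

Let $\Phi_{n,S}$ be continuous seminorms on $C[0,1]$ that may depend on $X$.
Suppose that they converge a.s., uniformly on the unit ball, to nonrandom seminorms $\Phi_S$ with
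\begin{equation}\label{lev}
\PP(\Phi_S(Z_S^0)\ge1)\le\alpha .
\end{equation}
This covers the chi-square test of \cite{Kov} when its limiting covariance matrix is nonsingular.
By Anderson's inequality \cite{And}, it also covers the uniform norm with Kolmogorov's critical value.

\medskip
{\bf Theorem 2} {\em Let $G$ be finite and nonsingular, and let (\ref{pen}) and (\ref{lev}) hold. Then for each candidate $S$,
\[
\limsup_{n\to\infty}\ \sup_{\theta:\ {\rm supp}\,\theta\subset S}
\Big[\PP\big(\hS=S,\ \Phi_{n,S}(Z_n^*)>1\big)-\alpha\,\PP(\hS=S)\Big]\le0 .
\]
So the probability of a false rejection is at most $\alpha+o(1)$, uniformly in $\theta\in{\bf R}^m$.}

\medskip
{\bf Corollary 2} {\em Suppose in addition that the candidate models are nested, or that $\xi_{12},\ldots,\xi_{1m}$ are pairwise uncorrelated.
Then Theorem 2 also holds for the uncorrected empirical bridge.}

\medskip
The last theorem describes the uncorrected tests for general designs.

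\medskip
{\bf Theorem 3} {\em Consider the Gaussian model.

1) Let rule (a) be used. If the projections $H_S$ of the candidates commute, then $b_S=0$ for all penalties, and every classical test keeps its level conditionally on selecting a true model.
If two of them do not commute, then for any $x>0$ and $p<1$ there are penalties, a mean $\mu$ and a true $S$ such that
$\PP(\|\B r\|>\sigma x\mid\hS=S)>p$.

2) For any convex rule with $N$ candidates and any classical tests of level $\alpha$,
\[
\PP(\hS\mbox{ is true and is rejected})\le\frac{N+1}{2}\,\alpha .
\]
For fixed $N$, rule (a) and the chi-square test with $d=1$, the supremum of this probability over designs and penalties is equivalent to the right side as $\alpha\to0$.

3) There are $c>0$ and a sequence of designs of full column rank, with $m\to\infty$ and $n\ge m$ any even number, such that for $\mu=0$ and AIC over all models
\[
\PP\big(|\B M_{\hS}Y(1/2)|\ge c\,\sigma\sqrt m\big)\to1 .
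\]
For $\mu=0$, any rule and any design, $\|\B M_{\hS}Y\|=O_{\PP}(\sigma\sqrt m)$.}

\medskip
In part 3 every model is true, and the rule does not use the ordering of the rows.
Still it inflates the bridge by the same order as a deliberate search for a rejection.

\section{Proof of Theorem 1}

{\bf Proof of Lemma 1.}
(a) The model $S$ is preferred to $T$ when
\begin{equation}\label{beat}
|H_T(u+r)|^2\le|u|^2+\sigma^2(\pi_T-\pi_S),
\end{equation}
with strict inequality if ties favor $T$. The left side is convex in $r$.

(b) If the final model is $S$, each step takes a column of $S$.
The gain of such a column over a submodel of $S$ depends only on $u$. So all $r\in C_S(u)$ give the same path.
The gain of any column $x$ over a model $T$ is $\langle M_Tx,u+r\rangle^2/|M_Tx|^2$, or zero if $M_Tx=0$. It is convex in $r$.
A nonempty $C_S(u)$ is defined by bounding these gains from above, for columns outside $S$, by numbers that depend only on $u$.

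(c) Let $\beta$ be the solution for one $r\in C_S(u)$.
It solves the lasso problem restricted to $S$. That problem depends only on $u$ and has a unique fitted vector $X\beta$.
By the optimality conditions, $C_S(u)$ is the set of $r\in V_S^\perp$ with $|\langle x,u+r-X\beta\rangle|\le\lambda$ for all columns $x$ outside $S$. Here $\lambda$ is the penalty. \hfill$\Box$

\medskip
Let $\gamma$ be the standard Gaussian measure on a Euclidean space.
Royen's theorem \cite{Roy}, \cite{LM} states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for symmetric convex sets $A,A'$.
Integration over level sets gives
\begin{equation}\label{gci}
\int fh\,d\gamma\ge\int f\,d\gamma\int h\,d\gamma\qquad\mbox{for even log-concave }f,h .
\end{equation}
We also use Pr\'ekopa's theorem \cite{Pre}: a marginal of a log-concave function is log-concave.

\medskip
{\bf Lemma 2} (cf.\ \cite{NT}) {\em Let $h$ be a log-concave probability density with respect to $\gamma$, with $\int x\,h(x)\,d\gamma=0$.
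Then $\int fh\,d\gamma\ge\int f\,d\gamma$ for every bounded even log-concave $f$.}

\medskip
{\bf Proof.} For a log-concave $\varphi$ put
\[
\mathcal T\varphi(s)=\int\varphi\Big(\frac{s+z}{\sqrt2}\Big)\varphi\Big(\frac{s-z}{\sqrt2}\Big)\gamma(dz).
\]
Then $\mathcal T\varphi$ is log-concave, it is even if $\varphi$ is even, and $\int\mathcal T\varphi\,d\gamma=(\int\varphi\,d\gamma)^2$.
For fixed $s$ the integrand is even and log-concave in $z$, whether or not $\varphi$ is even.
So (\ref{gci}) gives $\mathcal T(fh)\ge\mathcal Tf\cdot\mathcal Th$.
Put $f_k=\mathcal T^kf$ and $h_k=\mathcal T^kh$. By induction,
\begin{equation}\label{dbl}
\Big(\int fh\,d\gamma\Big)^{2^k}\ge\int f_kh_k\,d\gamma .
\end{equation}

The measure $h_k\,d\gamma$ is the law of a sum of $2^k$ independent vectors with law $h\,d\gamma$, divided by $2^{k/2}$.
These vectors have mean zero, so it converges to a nondegenerate normal law.
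Take small balls around the vertices of a simplex with $0$ in its interior. Choose them so that any set with a point in each of them has a convex hull containing a fixed ball $U=\{|x|\le\rho\}$.
For large $k$, each small ball contains a point where the Lebesgue density of $h_k\,d\gamma$ is at least some $c>0$, independent of $k$.
By log-concavity this density is at least $c$ on $U$.

The function $f_k$ does not increase along rays from $0$. Its values on a ray outside $U$ are thus at most its values on the same ray inside $U$.
Polar coordinates give $\int f_k\,d\gamma\le C\int_Uf_k\,dx$, where $C$ depends only on $\rho$ and the dimension.
So the right side of (\ref{dbl}) is at least $(c/C)(\int f\,d\gamma)^{2^k}$.
Take the root of order $2^k$ and let $k\to\infty$. \hfill$\Box$

\medskip
Call a law {\em strongly log-concave} if it has a log-concave density with respect to $\gamma$.
The property is preserved by translations, products and conditioning on convex sets.
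By Pr\'ekopa's theorem it is also preserved by orthogonal projections.

Since $S$ is true, $r=\sigma M_Sg$, and $r$ is independent of $u$.
The event $\{\hS=S\}$ equals $\{r\in C_S(u)\}$.
Given this event and $u$, the vector $r$ therefore has law $\nu_{S,u}$.
Then $(r-b_S(u))/\sigma$ is strongly log-concave on $V_S^\perp$ and has mean zero.
Lemma 2 with the indicator of $A$ gives part 1.

In part 2 the vectors $r,r_1,\ldots,r_J$ are conditionally i.i.d.
The coefficients of their linear combination have sum $0$ and sum of squares $1$.
So this combination, divided by $\sigma$, has mean zero and is isometric to an orthogonal projection of a strongly log-concave vector. Lemma 2 applies again.

In part 3 we condition on the symmetric convex set $C_S(u)\cap(-C_S(u))$, and Royen's theorem applies directly. \hfill$\Box$

\medskip
{\bf Proof of Corollary 1.}
Put $k=n-m-d-2\ge1$.
Choose a subspace $E\subset V_S^\perp$ of codimension $k+2$ in $V_S^\perp$ that contains $M_SV_F$ and $M_SD$. Let $z$ be the projection of $r$ on $E$.

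Given $u$ and $R=|r|$, the vector $r$ is uniform on a sphere.
So $w=\sqrt k\,z/R$ has Lebesgue density proportional to $(1-|w|^2/k)_+^{k/2}$.
The function $s\mapsto k\log(1-s/k)+s$ is concave and nonincreasing on $[0,k)$. Hence $w$ is strongly log-concave.

We have $H_Tr=H_Tz$ for all $T$. So $S$ is preferred to $T$ when
\[
|H_T(u+z)|^2\le|u|^2+R^2\big(1-e^{(\pi_S-\pi_T)/n}\big),
\]
possibly with strict inequality. This condition is convex in $w$.
Thus $w$ remains strongly log-concave given $\hS=S$.
Apply Lemma 2 to $w$ minus its conditional mean and to the set $\{|\Pi_Sw|^2\le x\}$.
The rank of $\Pi_S$ is at most $d$, and the claim follows. \hfill$\Box$

\section{Proof of Theorem 2}

Fix $S$ and any sequence $\theta_n$ supported in $S$.
It suffices to show that every subsequence has a further subsequence along which the upper limit of the bracket is at most $0$.

Let $\widehat G=X^TX/n$. Then $\widehat G\to G$ a.s.
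The matrix $O=X(X^TX)^{-1/2}$ is defined for large $n$ and has orthonormal columns. Put
\[
W_n=O^T\varepsilon/\sigma,\qquad B_n=\B\varepsilon/\sigma,\qquad\ell_n=\B O,\qquad P_{n,T}=O^TH_TO,
\]
where $\B$ acts on each column.
The strong law for concomitants gives $n^{-1}\sum_{i\le nt}X_i\to L(t)$ uniformly a.s., where $X_i$ are the rows of $X$.
So $\ell_n\to\ell=L^0G^{-1/2}$ uniformly a.s.
Also $P_{n,T}\to P_T$, the projection on $G^{1/2}\{\theta:{\rm supp}\,\theta\subset T\}$. Different models have different $P_T$.

Given the design, the $\varepsilon_i$ are i.i.d. So $B_n$ is tight by Donsker's theorem.
Since $\max_{i\le n}|\xi_i|/\sqrt n\to0$ a.s., Lindeberg's theorem applies to $W_n$ together with finitely many values of $B_n$.
Hence the conditional law of $(B_n,W_n)$ converges a.s. to that of a Gaussian pair $(B,W)$.
Here $B$ is a Brownian bridge, $W$ is standard normal and $\EE B(t)W^T=\ell(t)$.
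The process $B^\perp=B-\ell W$ is independent of $W$. With $P_S^\perp=I-P_S$, we may take
\[
Z_S^0=B^\perp+\ell P_S^\perp W .
\]

Put $v_n=O^TX\theta_n/\sigma$, $s_n=\widehat\sigma/\sigma$, and for $T\ne S$
\begin{equation}\label{poly}
p_{n,T}(w)=|P_{n,T}(v_n+w)|^2-|P_{n,S}(v_n+w)|^2+\pi_{n,S}-\pi_{n,T}.
\end{equation}
Up to ties, $S$ is selected when $p_{n,T}(W_n)+(s_n^2-1)(\pi_{n,S}-\pi_{n,T})<0$ for all $T\ne S$.
Divide each inequality by the Euclidean norm of the coefficients of $p_{n,T}$, and write it as $\widehat p_{n,T}(W_n)<0$.
These norms stay away from zero, because $P_{n,T}-P_{n,S}\to P_T-P_S\ne0$.
By (\ref{pen}), $\widehat p_{n,T}$ differs by $o_{\PP}(1)$ from a polynomial of norm one that depends only on the design.

By compactness, along a subsequence,
\[
\big((\widehat p_{n,T})_T,\,B_n,\,W_n,\,s_n\big)\Longrightarrow\big((p_T)_T,\,B,\,W,\,1\big).
\]
The random polynomials $p_T$ have norm one.
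They are independent of $(B,W)$, because the conditional law of $(B_n,W_n)$ given the design has a nonrandom limit.
Each $p_T$ is convex along $\ker P_S$, since $p_{n,T}$ is convex along $\ker P_{n,S}$.

With an independent standard normal $g'\in{\bf R}^m$, define
\[
\beta(p,P,s,w)=\EE\big(sP^\perp g'\ \big|\ p_T(Pw+sP^\perp g')<0\mbox{ for all }T\ne S\big).
\]
If all $\widehat p_{n,T}(W_n)<0$, then $\widehat b=\sigma O\beta_n$ with $\beta_n=\beta(\widehat p_n,P_{n,S},s_n,W_n)$, and
\[
Z_n^*=s_n^{-1}\big(B_n-\ell_nP_{n,S}W_n-\ell_n\beta_n\big).
\]

The map $\beta$ is continuous at each point $(p,P_S,1,w)$ where all $p_T(w)<0$.
Indeed, the conditioning set there is open and nonempty. Also, each $p_T(P_Sw+P_S^\perp g')$ is a nonzero polynomial in $g'$, so it vanishes on a null set. Dominated convergence applies.

Almost surely $p_T(W)\ne0$ for all $T$.
Let $\chi$ be the indicator that all these values are negative.
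The continuous mapping theorem gives
\[
\big(1\{\hS=S\},\ 1\{\hS=S\}Z_n^*\big)\Longrightarrow(\chi,\ \chi Z^*),\qquad
Z^*=B^\perp+\ell\,(P_S^\perp W-\beta),
\]
where $\beta=\beta(p,P_S,1,W)$.

Condition on $p$, $P_SW$ and $\chi=1$.
Then $P_S^\perp W-\beta$ is strongly log-concave on $\ker P_S$, has mean zero and is independent of $B^\perp$.
The function
\[
f(z)=\PP\big(\Phi_S(B^\perp+\ell z)<1\big)
\]
is even. It is log-concave because Gaussian measures on $C[0,1]$ are log-concave \cite{Bor}.
By Lemma 2 and (\ref{lev}), the conditional probability of $\Phi_S(Z^*)<1$ is at least
\[
\EE f(P_S^\perp g')=\PP(\Phi_S(Z_S^0)<1)\ge1-\alpha .
\]
Thus $\PP(\chi=1,\ \Phi_S(Z^*)\ge1)\le\alpha\,\PP(\chi=1)$.
The portmanteau theorem gives the first claim. Summation over $S$ gives the second. \hfill$\Box$

\medskip
{\bf Proof of Corollary 2.}
In both cases $P_TP_S=P_{S\cap T}$.
We show that $p_T(P_Sw+z)$ is even in $z\in\ker P_S$.
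Its quadratic part is a multiple of $P_T-P_S$, which has no cross term between the range and the kernel of $P_S$.

The linear part needs care, since $v_n$ may be unbounded.
Put $v_n'=v_n-P_{n,S\cap T}v_n$. This vector lies in the range of $P_{n,S}$.
The linear coefficient in (\ref{poly}) is $2(P_{n,T}v_n'-v_n')$, and
\[
P_{n,T}v_n'=(P_{n,T}P_{n,S}-P_{n,S\cap T})v_n'=o(|v_n'|).
\]
So its component in $\ker P_{n,S}$ is negligible relative to its norm, and it vanishes after normalization.

Hence $\beta=0$, and $\B r/\widehat\sigma$ has the same limit as $Z_n^*$ on $\{\hS=S\}$.
Replacing $\widehat\sigma$ by $|r|/\sqrt n\ge\widehat\sigma$ can only decrease the statistic. \hfill$\Box$

\section{Proof of Theorem 3}

We take $\sigma=1$.
For even $n$ let $a=n^{-1/2}(1,\ldots,1,-1,\ldots,-1)^T$, with equally many entries of each sign. Then $\B y(1/2)=\langle a,y\rangle/2$.

\medskip
{\bf Part 1.}
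If $H_S$ and $H_T$ commute, then $|H_T(u+r)|^2=|H_Tu|^2+|H_Tr|^2$.
By (\ref{beat}) the set $C_S(u)$ is symmetric. So $b_S=0$, and Theorem 1 applies.

If they do not commute, then $M_SH_TH_S\ne0$.
Take $u_0\in V_S$ with $v=M_SH_Tu_0\ne0$. Put $w=H_Tu_0-u_0$, so that $M_Sw=v$. For $\mu=Ru_0$,
\[
|H_TY|^2-|H_SY|^2=-R^2|w|^2+2R\langle w,g\rangle+O(|g|^2).
\]
Choose $\pi_T-\pi_S=-R^2|w|^2-2R\tau$.
Give the other models penalties so large that they are selected with probability at most $1/R$.
As $R\to\infty$, the indicator of $\{\hS=S\}$ tends in probability to that of $\{\langle w,g\rangle<-\tau\}$.

Let $g^\perp$ be the component of $g$ orthogonal to $w$. It is independent of the last event, and on that event
\[
\|\B r\|\ge\tau\|\B v\|/|w|^2-\|\B M_Sg^\perp\| .
\]
Here $\B v\ne0$, since $v$ is nonzero and has zero sum. Take $\tau$ large and then $R$ large.

\medskip
{\bf Part 2.}
Fix a true $S$ and $u$. Write $C=C_S(u)$, and let $A$ be the acceptance set.
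By symmetry and Royen's theorem,
\[
2\gamma_S(C\setminus A)=\gamma_S\big((C\cup-C)\setminus A\big)+\gamma_S\big((C\cap-C)\setminus A\big)\le\alpha+\alpha\gamma_S(C).
\]
Integration over $u$ shows that $S$ is selected and rejected with probability at most $\alpha(1+\PP(\hS=S))/2$. Summing over the true models gives the bound.

For sharpness, take $\mu=0$ and an even $n\ge N+2$.
Let $f_0,\ldots,f_{N-1}$ be orthonormal vectors orthogonal to $a$ and to the constants.
Put $y_j=\langle f_j,Y\rangle$ and $y=\langle a,Y\rangle$. Define $z$ by $\PP(|y|>z)=\alpha$.

Model $j$ consists of the intercept and the column $a\cos\omega_j+f_j\sin\omega_j$.
Take $\omega_0=\omega^2$ and $\pi_0=0$. For $j\ge1$ take $\omega_j=\omega$ and $\pi_j=2\omega\sqrt z$.
The chi-square test with $d=1$ rejects model $j$ when $|y\sin\omega_j-y_j\cos\omega_j|>z$.
Up to a common term, $|H_jY|^2-\pi_j$ equals $O(\omega^2)$ for $j=0$, and $2\omega(yy_j-\sqrt z)+O(\omega^2)$ for $j\ge1$.

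Let $\omega\to0$. In the limit the rule takes the largest of
\[
0,\quad yy_1-\sqrt z,\quad\ldots,\quad yy_{N-1}-\sqrt z,
\]
and model $j$ is rejected when $|y_j|>z$.
Model $0$ is selected and rejected with probability $\alpha\,\PP(\max_{j\ge1}yy_j<\sqrt z)$.
Model $j\ge1$ is selected and rejected with probability at least
\[
\frac\alpha2\,\PP\Big(|y|>z^{-1/2},\ \max_{i\ne j}|y_i|<z\Big).
\]
As $\alpha\to0$ we have $z\to\infty$, and the sum of these terms is $(1+o(1))(N+1)\alpha/2$.

\medskip
{\bf Part 3.}
The upper bound follows from
\[
\|\B M_{\hS}g\|\le\|\B M_Fg\|+|H_Fg|/2 .
\]
The first term is tight by Anderson's inequality, and $\EE|H_Fg|^2\le m$.

For the lower bound we build many blocks of nearly collinear columns.
AIC saves one column in most blocks by using a large common coefficient, and this coefficient moves the fit along $a$.

{\em One block.}
Let $y$ be standard normal in ${\bf R}^q$. Then $\EE(|y|-\sqrt q)^2\to1/2$ as $q\to\infty$.
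So for large $q$ there is a set $\mathcal E$ of $K>q+1$ unit vectors in ${\bf R}^q$ with
\begin{equation}\label{net}
\EE\min_{e\in\mathcal E}|y-\sqrt q\,e|^2\le1 .
\end{equation}
Choose it so that any $q+1$ of the vectors $(1,e)$ are linearly independent.
Take these vectors as columns. Append generic rows to obtain a $K\times K$ matrix in which, for each $l\ge q+1$, all $l\times l$ minors of the first $l$ rows are nonzero.
Multiply rows $2,\ldots,q+1$ by $\omega$, and row $q+1+i$ by $\omega^{i+1}$.

As $\omega\to0$, the span of any $l\ge1$ columns converges.
For $l\le q+1$, subtract one column from the others and divide the differences by $\omega$.
The limit is spanned by the first coordinate vector and the differences $(0,e-e',0)$ of the chosen vectors.
For $l\ge q+1$, the span is the graph, over the first $l$ coordinates, of a linear map of norm $O(\omega)$.
Its limit is spanned by the first $l$ coordinate vectors.

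{\em The design.}
Put $m=kK+2$.
Place $k$ copies of the block in mutually orthogonal $K$-dimensional subspaces of ${\bf R}^n$, all orthogonal to $a$ and to the constants.
Let $f_j$ be the first coordinate vector of block $j$. Add the intercept and the column
\[
x_*=\sum_{j=1}^kf_j-\omega\kappa\sqrt k\,a,\qquad\kappa=\frac1{2\sqrt q}.
\]
For $\omega>0$ the design has rank $m$.

Each $V_S$ has a limit as $\omega\to0$. It is the sum of the constants and the block limits, with one more vector if $S$ contains $x_*$.
If $S$ misses some blocks, that vector is the sum of their $f_j$.
Otherwise add up one chosen column from each block, subtract $x_*$ and divide by $\omega$. This gives the limit vector
\begin{equation}\label{extra}
\sum_{j=1}^ke^{(j)}+\kappa\sqrt k\,a ,
\end{equation}
where $e^{(j)}$ is the chosen element of $\mathcal E$, placed in block $j$.
Let $\beta$ be the coefficient of (\ref{extra}) in the projection of $Y$ on the limit space, and put $\beta=0$ if (\ref{extra}) is absent.
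The coordinate of this projection along $a$ is $\beta\kappa\sqrt k$.

{\em The limit criterion.}
In block $j$, let $y_j\in{\bf R}^q$ consist of coordinates $2,\ldots,q+1$ of $Y$, and let $z_{j1},z_{j2},\ldots$ be the later coordinates.
Subtract from the limit of AIC the terms $2+|M_FY|^2+\sum_{j,i}z_{ji}^2$, which do not depend on $S$. Call the result $\Gamma(S)$.
Put
\[
\zeta_j=\max_{0\le h\le K-q-1}\ \sum_{i\le h}(z_{ji}^2-2).
\]
A block with $l$ selected columns contributes to $\Gamma(S)$ at least
\[
\begin{array}{ll}
|y_j|^2, & l=0,\\
2+(|y_j|-|\beta|)^2, & l=1,\\
4, & 2\le l\le q+1,\\
2(q+1)-\zeta_j, & l>q+1 .
\end{array}
\]
The remaining terms of $\Gamma(S)$ are nonnegative. So every $S$ with $|\beta|\le\sqrt q/2$ satisfies
\[
\Gamma(S)\ge\sum_{j=1}^k\Delta_j,\qquad
\Delta_j=4\cdot1\{|y_j|\ge\sqrt q/2+2\}-(\zeta_j-2q+2)_+ .
\]

The variable $\zeta_j$ is dominated by the supremum of an infinite random walk with steps $\chi_1^2-2$. This supremum has a finite mean, and its law does not depend on $q$.
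Therefore $\EE\Delta_j\to4$ as $q\to\infty$.
Fix $q$ and $K$ so that (\ref{net}) holds and $\EE\Delta_j>7/2$.

Now let $S_0$ contain the intercept, $x_*$, and in each block the single column that minimizes $|y_j-\sqrt q\,e|$.
Fit the intercept and the first coordinates exactly, and give (\ref{extra}) the coefficient $\sqrt q$. By (\ref{net}) and the law of large numbers,
\[
\Gamma(S_0)\le2k+2+\sum_{j=1}^k\min_{e\in\mathcal E}|y_j-\sqrt q\,e|^2+\Big(\langle a,Y\rangle-\frac{\sqrt k}2\Big)^2
\le\Big(\frac{13}4+o_{\PP}(1)\Big)k .
\]
Since $13/4<7/2$, with probability tending to one as $k\to\infty$ every minimizer of $\Gamma$ has $|\beta|>\sqrt q/2$.
Its fitted coordinate along $a$ then exceeds $\sqrt k/4$ in absolute value.

For fixed $k$ there are finitely many models, and their criteria and fits converge as $\omega\to0$ for every $Y$.
So we can choose $\omega=\omega_k>0$ such that $\PP(|\langle a,H_{\hS}Y\rangle|>\sqrt k/4)\to1$.
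With probability tending to one,
\[
|\B M_{\hS}Y(1/2)|\ge\frac12\Big(\frac{\sqrt k}4-|\langle a,Y\rangle|\Big)\ge\frac{\sqrt k}{10}.
\]
As $m=kK+2$ with $K$ fixed, this proves part 3. \hfill$\Box$

\end{document}
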